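# Nesterov's Rate from Loss-Based Sample Reweighting Alone, for Convex Losses Whose Gradient Noise Matches Their Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss-based sample reweighting is used to speed up training, but its theory gives only the $O(1/T)$ rate of ordinary gradient descent. We determine how much it can accelerate full-batch gradient descent with a small constant step size, when each weight lies within a factor $1\pm\rho$ of uniform. We consider convex sample losses with an $L$-smooth average and an initial distance $D$ to the optimum. We assume that, near the optimum, the mean absolute deviation and the standard deviation of the sample gradients in every direction are comparable to $\sigma$ times the square root of the curvature. This covers logistic regression with anti-concentrated features and bounded root-mean-square logits, at any condition number. The optimal number of steps for error $\varepsilon$ is

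$$\Theta\left(\sqrt{\frac{LD^2}{\varepsilon}}+\frac{LD^2}{\varepsilon+\rho\sigma\sqrt\varepsilon}\right).$$

For any fixed $\rho\sigma>0$, the last iterate therefore attains Nesterov's $O(1/T^2)$ rate through the weights alone. Our rule knows the problem constants and sees only past sample losses. It needs no reference model and no extra forward or backward pass. In the worst case, acceleration is impossible under interpolation, and also for weights that are a unimodal function of the current loss. The constant in our upper bound is very large, so the result settles the order of the complexity without giving a practical schedule.

## 1 Introduction

A forward pass yields the loss of every sample, and a weighted backward pass costs no more than an unweighted one. Choosing the weights from the losses is thus a nearly free way to influence training. Sow et al. (2025) developed this idea for language model pretraining and reported gains on models with up to 7B parameters.

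Their first theorem concerns full-batch gradient descent on $M$ convex losses with a common minimizer, with no weight above $2/M$. It bounds the error by $O(1/T)$ plus a term that is negative when low-loss samples are down-weighted. The size of this term is left open, so the bound does not show that any rule is faster than uniform weighting. We ask:

*How fast can gradient descent become if the only thing we may change is the sample weights, within a factor of two, using only the losses?*

A factor of two is the natural guess, since no sample can count more than twice. The true answer depends on whether the data can be fitted exactly. Our contributions are as follows.

**Acceleration by Reweighting Alone.** For convex losses whose gradient noise matches their curvature near the optimum (Assumptions 1 and 2), we give a loss-based rule under which full-batch gradient descent with step $1/(8L)$ has last-iterate error $O(1/T^2)$ (Theorem 1). Under strong convexity, the dependence on the condition number improves from $\kappa$ to $\sqrt\kappa$ (Corollary 1). The weights can be confined to any fixed interval around uniform. The rule is tuned to the problem constants and the target accuracy.

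**Matching Lower Bounds.** On this class, our dependence on the accuracy, smoothness, distance, noise level and weight cap is optimal (Theorem 2). The part that depends on the cap holds even for weights chosen with full knowledge of the problem.

**The Role of Noise and Memory.** Every interpolating quadratic problem has a starting point from which all capped weightings need $\Omega(\kappa)$ steps at this step size (Proposition 1). With noise, capped weights that are unimodal in the current loss still have worst-case error $\Omega(1/T)$ (Theorem 2(c)). Our rule avoids both barriers by using irreducible noise and four stored numbers per sample.

## 2 Related Work

**Reweighting and Selection by Loss.** Sow et al. (2025) is our starting point. We use their cap, their full-batch step size and their capped exponential weights. Kawaguchi and Lu (2020) show that keeping the highest losses in each batch minimizes a modified objective at the usual SGD rate. Cheng et al. (2025) select samples from loss histories and analyze a loss-weighted flow under interpolation. Mindermann et al. (2022) and Xie et al. (2023) subtract the losses of a separately trained reference model. We learn such a baseline within the run itself.

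**Reweighting with More Information.** When the losses share a minimizer, uncapped weights computed from Hessians or from the data matrix can improve the condition number (Jambulapati et al., 2023; Efroni et al., 2025). In machine teaching, a teacher who knows the optimum chooses the examples (Liu et al., 2017). To our knowledge, no earlier result obtains an accelerated rate for the average loss from capped weights and loss values.

**Acceleration without Momentum.** Long steps accelerate gradient descent on quadratics (Young, 1953) and give a rate of about $T^{-1.27}$ on smooth convex functions (Altschuler and Parrilo, 2025). On separable classification data, large constant steps give $\tilde O(1/T^2)$ (Wu et al., 2024; Emmanouilidis et al., 2026). These methods use step sizes far above $2/L$. Ours is always $1/(8L)$.

**Techniques We Build On.** Our probing routine is an optimistic primal-dual method (Chambolle and Pock, 2011; Rakhlin and Sridharan, 2013; Hamedani and Aybat, 2021). Abernethy et al. (2022) use this type of method for group weights. The weights it seeks make the current model stationary, as in exponential tilting (Kitamura and Stutzer, 1997). Our steering routine adapts the extrapolation and smoothing of Nesterov (1983, 2005). The outer loop resembles natural gradient descent (Amari, 1998), organized in restarts (Roulet and d'Aspremont, 2017). Lemma 1 is in the spirit of self-concordant analysis (Bach, 2010), and one lower bound adds noise to the chain construction of Nesterov (2004).

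## 3 Preliminaries: Reweighted Gradient Descent & Goal

Let $f_1,\dots,f_M:\mathbb R^d\to\mathbb R$ be the sample losses and $f$ their average. Write $F(\theta)=(f_i(\theta))_{i\le M}$ for the loss vector and $J(\theta)$ for its Jacobian. On parameters we use the Euclidean norm $|\cdot|$. For $x,y\in\mathbb R^M$, let

$$\langle x,y\rangle=\frac1M\sum_i x_iy_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad \operatorname{avg}(x)=\langle\mathbf 1,x\rangle .$$

We measure spread across samples by the two seminorms

$$\operatorname{dev}(x)=\min_{c\in\mathbb R}\frac1M\sum_i|x_i-c|\ \le\ \operatorname{sd}(x)=\|x-\operatorname{avg}(x)\mathbf 1\|.$$

For $\rho\in[0,1]$, the admissible weights are

$$W_\rho=\{w:\ \operatorname{avg}(w)=1,\ |w_i-1|\le\rho\text{ for all }i\}.$$

Sample $i$ receives the share $w_i/M$, so $W_1$ is exactly the cap $2/M$ of Sow et al. With $f_w=\langle w,F\rangle$, the only permitted update is

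$$\theta_{t+1}=\theta_t-\eta\nabla f_{w_t}(\theta_t).\tag{1}$$

A **loss-based rule** computes $w_t$ from $F(\theta_0),\dots,F(\theta_t)$ and known constants, and gives equal weights to samples with identical loss histories. It never sees a parameter vector or a gradient.

**Assumption 1 (Convexity and smoothness).** Each $f_i$ is convex and twice continuously differentiable, $\nabla^2f\preceq LI$, and $f$ has a minimizer $\theta^*$ with $|\theta_0-\theta^*|\le D$.

Write $e(\theta)=f(\theta)-f(\theta^*)$ and $|v|_\theta^2=v^\top\nabla^2f(\theta)v$.

**Assumption 2 (Noise matches curvature).** There are $\sigma\ge0$ and $\chi\ge1$ such that, whenever $e(\theta)\le\sigma^2/\chi^2$,

$$\sigma|v|_\theta\le\operatorname{dev}(J(\theta)v)\le\operatorname{sd}(J(\theta)v)\le\chi\sigma|v|_\theta\qquad\text{for all }v\in\mathbb R^d.$$

For a regular, well-specified likelihood model, the population covariance of the gradient equals the Hessian at the true parameter. Assumption 2 asks for this identity on the sample, up to constants and near the optimum. It also asks that the variance not come from a vanishing fraction of the samples. It is invariant under invertible linear changes of parameters, so it does not restrict the condition number.

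For $\sigma=0$, Assumption 2 says that all sample gradients vanish at the optimum. This is the interpolation condition of Sow et al.

Our goal is to find the number of steps (1) needed to reach $e(\theta_T)\le\varepsilon$.

## 4 Approach

### 4.1 Technical Challenge: The Weights Must Both Find the Optimum and Move the Model

We begin with intuition. Let $\Delta=F(\theta)-F(\theta^*)$ be the vector of loss gaps. The extra term in the bound of Sow et al. is $\langle\mathbf 1-w,\Delta\rangle$, whose minimum over $W_\rho$ is $-\rho\operatorname{dev}(\Delta)$.

Under interpolation $\Delta\ge0$, so $\operatorname{dev}(\Delta)\le e(\theta)$ and the gain is a constant factor. With noise, some samples do better at $\theta$ than at $\theta^*$ and others do worse. Then $\operatorname{dev}(\Delta)$ has order $\sigma\sqrt{e(\theta)}$, which is much larger than $e(\theta)$ near the optimum. A bound of order $1/T$ on $\sqrt e$ would give $e=O(1/T^2)$.

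Three difficulties stand in the way:

1. The gaps are unknown, because they involve the losses at the optimum.
2. The greedy weights change abruptly, and with a constant step they make the iterates oscillate.
3. The usual remedy for oscillation is to restart from an averaged iterate, which (1) does not allow.

### 4.2 The Probe-and-Steer Strategy

We keep a baseline $b\in\mathbb R^M$ that estimates the centered losses at the optimum, and alternate two routines.

- **Probe** uses the weights to hold the model nearly still. The weights needed to cancel the gradient reveal a direction in which to improve $b$.
- **Steer** brings the current losses and $b$ into agreement, up to a common shift. A moving average of the weights supplies the inertia that momentum would normally provide.

Both routines use the capped softmax

$$\mathrm{CS}_{\gamma,r}(x)_i=\operatorname{clip}_{[1-\gamma,\,1+\gamma]}\big(Z\exp(x_i/r)\big),$$

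where $Z>0$ makes the average equal to one. For $\gamma=1$, this is the form derived in the proof of Proposition 1 of Sow et al.

When $\sigma>0$, replacing $f_i(\theta)$ by $\sigma^{-2}f_i(\sigma\theta/\sqrt L)$ gives $\sigma=L=1$. It turns the step $1/(8L)$ into $1/8$, $D$ into $\sqrt LD/\sigma$, and $\varepsilon$ into $\varepsilon/\sigma^2$. We call these *normalized units*. To use them, the rule divides the observed losses by $\sigma^2$.

---

**Algorithm 1: Probe-and-Steer Reweighting**

Every weight vector below is used for one step (1). Each routine starts its own clock at $t=0$.

**Main.** If $\rho\sigma\le\sqrt\varepsilon$, take $\lceil4LD^2/\varepsilon\rceil$ uniform steps. Otherwise pass to normalized units, set $R=2D$ and $K=\lceil\log_2(D/\sqrt\varepsilon)\rceil$, and for $k=0,\dots,K-1$ run Stage with

$$\alpha=2^{-k}D,\qquad\lambda=(10\chi)^{-4}\,2^{-(K-1-k)/20}.$$

Any later steps use uniform weights.

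**Stage$(\alpha,\lambda)$.** Set

$$\gamma=\min\{\rho,\lambda^9R\},\quad B=\frac\alpha\lambda,\quad\xi=\lambda^4B,\quad\tau=16B,$$

$$a=\frac{\xi}{2\chi^2\gamma},\quad N=\Big\lceil\frac{4\chi R}{\xi}\Big\rceil,\quad n=\lceil64\lambda^{-6}\rceil .$$

If $\alpha>\lambda^7\gamma$, take $\lceil8R^2/\alpha^2\rceil$ uniform steps and return. Otherwise set $b=F(\theta)-f(\theta)\mathbf 1$ at the current iterate $\theta$, and for $j=1,\dots,2n$:

1. Run Steer, and call the resulting iterate $u_j$.
2. If $j>n$ and $f(u_j)\le\min_{l\le n}f(u_l)+\alpha^2/8$, return.
3. Run Probe to obtain $y$, and set $b\leftarrow b+(\xi/\tau)y$.

**Steer.** Let $b_0=b$, $w_0=\mathbf 1$ and $x_t=F(\theta_t)-b_t$. At every step set $b_{t+1}=b_t+\frac{B^2}{8R^2}(w_t-\mathbf 1)$. For $t\ge1$, stop with $b=b_t$ if $\operatorname{dev}(x_t)\le\xi$. Otherwise use

$$w_t=(1-a)w_{t-1}+a\hat w_t,\qquad\hat w_t=\mathrm{CS}_{\gamma,\chi^2a}\big(x_t+(1-a)(x_t-x_{t-1})\big).$$

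**Probe.** Let $x_t=F(\theta_t)-F(\theta_0)$ and $X_t=\sum_{s=1}^tx_s$. For $t=0,\dots,N-1$ use $w_t=\mathrm{CS}_{\tau,\chi^2}(X_t+x_t)$. Output $y=\frac1N\sum_{t<N}w_t-\mathbf 1$.

---

Define

$$\mathcal T(\varepsilon)=\sqrt{\frac{LD^2}{\varepsilon}}+\frac{LD^2}{\varepsilon+\rho\sigma\sqrt\varepsilon}.$$

**Theorem 1 (Acceleration by reweighting).** *Let Assumptions 1 and 2 hold, and let $\rho\in[0,1]$, $0<\varepsilon\le LD^2$ and $\eta=1/(8L)$. Given $(L,D,\sigma,\chi,\rho,\varepsilon)$, Algorithm 1 is a deterministic loss-based rule with all weights in $W_\rho$. It finishes within $C_\chi\mathcal T(\varepsilon)$ steps, and from then on every iterate satisfies $e(\theta_t)\le\varepsilon$. The constant $C_\chi$ is a polynomial in $\chi$ alone.*

*Proof.* See Appendix A.1–A.4. ∎

We make three observations.

(i) If $\rho=0$ or $\sigma=0$, we recover the usual $O(LD^2/T)$ rate.

(ii) If $\rho\sigma>0$, tuning $\varepsilon$ to a budget of $T$ steps gives, for fixed $\chi$,

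$$e(\theta_T)=O\left(\frac{LD^2}{T^2}\Big(1+\frac{LD^2}{\rho^2\sigma^2}\Big)\right),$$

with no dependence on $M$ or $d$ and no logarithmic factor.

(iii) The proof gives $C_\chi=240(10\chi)^{76}$. We took the tolerances to be powers of one small number to make the proof easy to check, and did not optimize them.

**Corollary 1 (Strong convexity).** *Suppose in addition that $\rho\sigma>0$ and $e(\theta)\ge\frac\mu2|\theta-\theta^*|^2$ for a known $\mu>0$. Let $\kappa=L/\mu$. Restarting Algorithm 1 $k$ times reaches $|\theta-\theta^*|\le2^{-k}D$ within*

$$3C_\chi\sqrt\kappa\,\Big(k+\frac{2\sqrt LD}{\rho\sigma}\Big)\quad\text{steps}.$$

*Proof.* See Appendix A.4. ∎

The cap enters only through an additive term. Weights within one percent of uniform have the same asymptotic guarantee as weights within a factor of two.

## 5 Analysis of the Limits of Loss-Based Reweighting

**Theorem 2 (Lower bounds).** *Let $L,D>0$, $\sigma\ge0$, $\chi\ge2$, $\rho\in[0,1]$, $V\ge0$, $0<\varepsilon\le LD^2/9$ and $0<\eta\le1/L$. For each item below there is a problem satisfying Assumptions 1 and 2 on which $e(\theta_T)\le\varepsilon$ forces the stated bound.*

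*(a) For every sequence of weights in $W_\rho$, however chosen,*

$$T\ge\frac{LD^2}{16(\varepsilon+\rho\sigma\sqrt\varepsilon)}.$$

*(b) For every loss-based rule, $T\ge\frac16\sqrt{LD^2/\varepsilon}$.*

*(c) Suppose that at each step the weights lie in $W_1$ and, listed in order of the current losses, have total variation at most $V$. Then $T\ge LD^2/(32\varepsilon)$.*

*Proof.* See Appendix A.5. ∎

By Theorem 1 and parts (a) and (b), the minimax complexity of loss-based rules with step $1/(8L)$ is $\Theta(\mathcal T(\varepsilon))$ for each fixed $\chi\ge2$.

The LinUpper, Quadratic and Extremes strategies of Sow et al. each have at most two monotone pieces. Their full-batch versions therefore fall under part (c) with $V=4$, for every temperature schedule that respects the cap.

Under interpolation, there is also an obstruction on each individual problem.

**Proposition 1 (Interpolation).** *Let Assumption 1 hold, let $\theta^*$ minimize every $f_i$, and let $\eta\le1/(2L)$. For any weights in $W_1$, reaching $|\theta_T-\theta^*|\le\frac12|\theta_0-\theta^*|$ requires*

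$$16\,\eta T\,e(2\theta_0-\theta^*)\ge5|\theta_0-\theta^*|^2 .$$

*Proof.* See Appendix A.5. ∎

Suppose $f$ is quadratic and $\theta_0-\theta^*$ is an eigenvector of its Hessian with eigenvalue $\mu>0$. For $\eta=1/(8L)$, the proposition gives $T\ge\frac54L/\mu$, whatever the individual samples are.

## 6 Application to Logistic Regression

Let $f_i(\theta)=\log(1+\exp(-y_i\,a_i\cdot\theta))$ with arbitrary labels $y_i\in\{\pm1\}$, and write $Av=(a_i\cdot v)_{i\le M}$.

**Proposition 2.** *Suppose that $f$ has a minimizer with $\|A\theta^*\|\le Q$. Suppose also that, for some $p\in(0,1]$ and every $v$, at least $pM$ samples satisfy $|a_i\cdot v|\ge p\|Av\|$. Then Assumption 2 holds with*

$$\sigma=\frac c2,\qquad\chi=2c^{-3/2},\qquad\text{where }c=\frac{p^3}{8}\exp\big(-(Q+1)\sqrt{2/p}\big).$$

*Proof.* See Appendix A.6. ∎

The second hypothesis is a standard small-ball condition (Koltchinskii and Mendelson, 2015). For centered Gaussian features with any covariance, it holds with an absolute constant $p$ with high probability once $M$ exceeds a constant multiple of $d$. For fixed $p$ and $Q$, Theorem 1 with the cap $2/M$ gives excess cross-entropy $O(LD^2(1+LD^2)/T^2)$.

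## 7 Conclusion

For full-batch convex problems whose gradient noise matches their curvature, capped loss-based reweighting attains the same order of convergence as Nesterov's method. The noise level and the cap enter only through their product $\rho\sigma$. The speedup comes from the disagreement among samples at the optimum, which the interpolation assumption removes.

Our rule revisits samples and stores state for each one, so we make no claim about single-pass or non-convex pretraining. Assumption 2 also degrades when very rare features matter. Open questions include practical constants, a minibatch version, and whether the upper inequality in Assumption 2 is needed.

# Appendix

## A Proofs

### A.1 Basic Inequalities

For $w\in W_1$, the function $f_w$ is convex and $\nabla^2f_w\preceq2\nabla^2f\preceq2LI$. So for $\eta\le1/(2L)$ and any $z$, the standard one-step inequality holds:

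$$|\theta_{t+1}-z|^2\le|\theta_t-z|^2+2\eta\big(f_{w_t}(z)-f_{w_t}(\theta_{t+1})\big).\tag{2}$$

In particular, uniform steps increase neither $e$ nor the distance to $\theta^*$, and $t$ of them give $e(\theta_t)\le|\theta_0-\theta^*|^2/(2\eta t)$.

Lemmas 1–5 use normalized units, so $\sigma=L=1$ and $\eta=1/8$. Let $\mathcal S=\{e\le\chi^{-2}\}$. Smoothness gives $|\nabla f|^2\le2e$, so $\sqrt e$ is $1$-Lipschitz. Assumption 2 gives

$$\operatorname{sd}(J(\theta)v)\le\chi|v|\qquad\text{for }\theta\in\mathcal S.\tag{3}$$

For all $\theta$ and $v$, convexity and smoothness give

$$F(\theta+v)=F(\theta)+J(\theta)v+q,\qquad q\ge0,\quad\operatorname{avg}(q)\le|v|^2/2.\tag{4}$$

By linear programming duality,

$$\operatorname{dev}(x)=\max\{\langle y,x\rangle:\ \operatorname{avg}(y)=0,\ \max_i|y_i|\le1\}.\tag{5}$$

**Lemma 1.** *Let $e(u)<1/(32\chi^2)$ and $\Delta=F(u)-F(\theta^*)$. Then:*

*(a) $|\nabla f(u)\cdot v|\le2\sqrt{e(u)}\,\operatorname{dev}(J(u)v)$ for all $v$.*

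*(b) $\sqrt{e(u)}\le4\operatorname{dev}(\Delta)$.*

*(c) $\operatorname{sd}(\Delta)\le3\chi^2\sqrt{e(u)}$.*

*Proof.* Write $e=e(u)$. Along a line $\theta+sv$, put $\phi(s)=f(\theta+sv)$ and $m(s)=\operatorname{dev}(J(\theta+sv)v)$. Every entry of $J(\theta+sv)v$ is nondecreasing in $s$, and the entries average to $\phi'(s)$. Hence

$$|m(s)-m(s')|\le|\phi'(s)-\phi'(s')|.\tag{6}$$

Inside $\mathcal S$, Assumption 2 gives $m^2/\chi^2\le\phi''\le m^2$.

(a) Take $\theta=u$. Changing the sign of $v$ if necessary, we may assume $g=-\phi'(0)>0$. While $s\ge0$ and $\phi'(s)\le0$, the line stays in $\mathcal S$, and (6) gives $\phi''\le H:=(m(0)+g)^2$. Thus $\phi'(s)\le-g+Hs$ on $[0,g/H]$, and $e\ge g^2/(2H)$. It follows that

$$g\le\sqrt{2e}\,(m(0)+g)\le\sqrt{2e}\,m(0)+g/4,$$

so $g\le2\sqrt e\,m(0)$.

(b) Assume $e>0$. Put $v=u-\theta^*$ and $g=\nabla f(u)\cdot v\ge e$. Then $\Delta=J(u)v-q$ with $q\ge0$ and $\operatorname{avg}(q)=g-e$. By (a) and $\sqrt e\le1/4$,

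$$\operatorname{dev}(\Delta)\ge\frac g{2\sqrt e}-g\ge\frac g{4\sqrt e}\ge\frac{\sqrt e}4 .$$

(c) Take $\theta=\theta^*$, $v=u-\theta^*$ and $s\in[0,1]$. This segment lies in $\mathcal S$. With $m_*=\max_{[0,1]}m$,

$$\operatorname{sd}(\Delta)\le\chi\int_0^1\sqrt{\phi''(s)}\,ds\le\chi m_* .$$

Assume $m_*>0$. By (6), $m$ is $m_*^2$-Lipschitz. So $m\ge m_*/2$ on a subinterval of length $\ell=\min\{1,1/(2m_*)\}$, and

$$e=\int_0^1(1-s)\phi''(s)\,ds\ge\frac{m_*^2\ell^2}{8\chi^2}.$$

If $\ell<1$, this contradicts $e<1/(32\chi^2)$. Hence $\ell=1$ and $m_*\le3\chi\sqrt e$. ∎

For $\gamma\in(0,1]$ and $r>0$, define

$$\Phi(x)=\Phi_{\gamma,r}(x)=\max_{w\in W_\gamma}\ \langle w,x\rangle-r\langle w,\log w\rangle .$$

The optimality conditions show that the maximizer is $\mathrm{CS}_{\gamma,r}(x)$.

**Lemma 2.** *The function $\Phi$ is nondecreasing in each coordinate, $\Phi(0)=0$, $\Phi(x)\ge\operatorname{avg}(x)$, and*

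$$-r\gamma^2\le\Phi(x)-\operatorname{avg}(x)-\gamma\operatorname{dev}(x)\le0.\tag{7}$$

*If $w=\mathrm{CS}_{\gamma,r}(\tilde x)$ and $q\ge0$, then for all $x$ and $h$,*

$$\Phi(\tilde x+h+q)\le\Phi(x)+\langle w,\tilde x+h-x\rangle+\frac{\operatorname{sd}(h)^2}{r}+2\operatorname{avg}(q).\tag{8}$$

*Proof.* On $W_\gamma$ we have $w\ge0$ and $0\le\langle w,\log w\rangle\le\|w-\mathbf 1\|^2\le\gamma^2$. Together with $\mathbf 1\in W_\gamma$ and (5), this proves the claims up to (7).

The function $s\log s$ is $\frac12$-strongly convex on $[0,2]$. So for every $w'\in W_\gamma$,

$$\langle w',\tilde x\rangle-r\langle w',\log w'\rangle\le\Phi(\tilde x)-\tfrac r4\|w'-w\|^2 .$$

Since $w'-w$ has average zero, $\langle w'-w,h\rangle\le\frac r4\|w'-w\|^2+\operatorname{sd}(h)^2/r$. Also $\langle w',q\rangle\le2\operatorname{avg}(q)$. Add these three bounds, maximize over $w'$, and use $\Phi(\tilde x)\le\Phi(x)+\langle w,\tilde x-x\rangle$. ∎

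**Stage parameters.** In Lemmas 3 and 4, fix a stage with $\lambda\le(10\chi)^{-4}$ and $\alpha\le\lambda^7\gamma$. Then $B\le\lambda^6\gamma\le\min\{\lambda^6,\lambda^{15}R\}$, and therefore

$$a\le1,\qquad B\le R,\qquad\tau\le\gamma\le\rho,\qquad\chi\tau\le\lambda^9R,\qquad(\chi\tau)^2<\frac1{32\chi^2}.\tag{9}$$

In particular, all weights lie in $W_\rho$. The baseline always has average zero. Let $b^*=F(\theta^*)-f(\theta^*)\mathbf 1$, and define the potential

$$P=\frac{|\theta-\theta^*|^2}{R^2}+\frac{\|b-b^*\|^2}{B^2}.$$

### A.2 Probing

**Lemma 3.** *Start Probe at $u$ with $e(u)\le\tau^2/4$ and $|u-\theta^*|\le R$. Then $|\theta_N-u|\le\chi\tau/2$, $e(\theta_N)\le(\chi\tau)^2$, and*

$$\langle y,F(u)-F(\theta^*)\rangle\le-e(u)+\tau\xi .$$

*Proof.* Let $\Phi=\Phi_{\tau,\chi^2}$ and $v_t=\theta_{t+1}-\theta_t$.

By convexity, $X_k\ge J(u)v$ entrywise for $v=\sum_{t=1}^k(\theta_t-u)$. Monotonicity of $\Phi$, (7) and Lemma 1(a) give

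$$\Phi(X_k)\ge\nabla f(u)\cdot v+\tau\operatorname{dev}(J(u)v)-\chi^2\tau^2\ge-\chi^2\tau^2.\tag{10}$$

Suppose $\theta_t\in\mathcal S$. Apply (8) with $\tilde x=X_t+x_t$, $h=J(\theta_t)v_t$, $x=X_t$ and $q$ from (4). By (3),

$$\Phi(X_{t+1})\le\Phi(X_t)+\langle w_t,x_t+J(\theta_t)v_t\rangle+2|v_t|^2 .$$

Since $\nabla f_{w_t}(\theta_t)=-8v_t$, convexity gives, for any $z$,

$$\langle w_t,x_t+J(\theta_t)v_t\rangle\le\langle w_t,F(z)-F(u)\rangle+4\big(|\theta_t-z|^2-|\theta_{t+1}-z|^2-|v_t|^2\big).$$

So if $\theta_0,\dots,\theta_{k-1}\in\mathcal S$, then

$$\Phi(X_k)+4|\theta_k-z|^2\le4|u-z|^2+\sum_{t<k}\langle w_t,F(z)-F(u)\rangle.\tag{11}$$

Taking $z=u$ and using (10) gives $|\theta_k-u|\le\chi\tau/2$. Hence $\sqrt{e(\theta_k)}\le\tau/2+\chi\tau/2\le\chi\tau$, and $\theta_k\in\mathcal S$ by (9). By induction these bounds hold for all $k\le N$.

Now take $k=N$ and $z=u+s(\theta^*-u)$, where $s=\chi\tau/(2R)\le1$. Convexity gives $F(z)-F(u)\le s(F(\theta^*)-F(u))$. Then (10) and (11) yield

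$$\langle\mathbf 1+y,F(u)-F(\theta^*)\rangle\le\frac{\chi^2\tau^2+4s^2R^2}{Ns}=\frac{4\chi\tau R}{N}\le\tau\xi .\qquad∎$$

### A.3 Steering

**Lemma 4.** *Start Steer with $P\le1$ and $e(\theta_0)\le(\chi\tau)^2$. It stops within $1+16R^2/(\gamma\xi)$ steps. At that time $e<1/(32\chi^2)$, and $P$ has increased by at most $\lambda^8$.*

*Proof.* We analyze the run with its stopping test removed. We also subtract $f(\theta^*)\mathbf 1$ from every $x_t$, which changes neither $\mathrm{CS}$ nor $\operatorname{dev}$.

**Step 1: A joint variable.** Let $\zeta=(\theta,b)$, where $\operatorname{avg}(b)=0$, with the Euclidean norm $|\zeta|^2=|\theta|^2+(R/B)^2\|b\|^2$. Put

$$x(\zeta)=F(\theta)-b-f(\theta^*)\mathbf 1,\qquad g_w(\zeta)=\langle w,x(\zeta)\rangle,\qquad\zeta^*=(\theta^*,b^*).$$

Then $x(\zeta^*)=0$, $\operatorname{avg}(x(\zeta))=e(\theta)$ and $|\zeta-\zeta^*|^2=R^2P$. Each $g_w$ is convex and $2$-smooth. The updates of $\theta$ and $b$ together read

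$$v_t:=\zeta_{t+1}-\zeta_t=-\tfrac18\nabla g_{w_t}(\zeta_t).$$

Let $J_t$ be the Jacobian of $x$ at $\zeta_t$. The expansion (4) holds for the map $x$. If $\theta_t\in\mathcal S$, then (3) and $B\le R$ give $\operatorname{sd}(J_tv)^2\le2\chi^2|v|^2$.

Write $\beta=1-a$, $\Lambda=4/a-1$ and $\Phi=\Phi_{\gamma,\chi^2a}$. For $t\ge1$ define the energy

$$E_t=\Phi(x_t)+\Lambda|v_{t-1}|^2 .$$

By Lemma 2, $E_t\ge\Phi(x_t)\ge e(\theta_t)\ge0$.

**Step 2: The initial energy.** Put $e_0=e(\theta_0)\le256\chi^2B^2$. The first step is uniform, so $e(\theta_1)\le e_0$, $b_1=b_0$ and $|v_0|^2\le e_0/32$. Lemma 1(c) and $P\le1$ give $\operatorname{dev}(x_1)\le3\chi^2\sqrt{e_0}+B\le49\chi^3B$. Using (7) and $1/a=2\chi^2\gamma/(\lambda^4B)$,

$$E_1\le\frac{9e_0}{8a}+49\chi^3\gamma B\le\frac{625\chi^4\gamma B}{\lambda^4}\le625\chi^4\lambda^2<\frac1{32\chi^2}.\tag{12}$$

**Step 3: The energy decreases.** Let $t\ge1$ and suppose $\theta_t\in\mathcal S$. Define

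$$p=v_t-\beta v_{t-1},\qquad z=\tfrac18\big(\nabla g_{w_{t-1}}(\zeta_t)-\nabla g_{w_{t-1}}(\zeta_{t-1})\big).$$

The recursion for $w_t$ gives $\nabla g_{\hat w_t}(\zeta_t)=-\frac8a(p+\beta z)$. Cocoercivity of the gradient of a $2$-smooth convex function gives $z\cdot v_{t-1}\ge4|z|^2$. Hence

$$-\beta z\cdot v_t\le\beta|z||p|-4\beta^2|z|^2\le|p|^2/16 .$$

Also $-2p\cdot v_t=\beta^2|v_{t-1}|^2-|v_t|^2-|p|^2$. Since $\beta^2\le\beta$, these combine to

$$\langle\hat w_t,J_tv_t\rangle\le\frac4a\big(\beta|v_{t-1}|^2-|v_t|^2\big)-\frac7{2a}|p|^2.\tag{13}$$

By (4), write $x_{t+1}=x_t+J_tv_t+q^+$ and $x_{t-1}=x_t-J_tv_{t-1}+q^-$. For $\tilde x=x_t+\beta(x_t-x_{t-1})$ we get

$$x_{t+1}=\tilde x+J_tp+(q^++\beta q^-),\qquad\tilde x+J_tp\le x_t+J_tv_t .$$

Apply (8) with $h=J_tp$, once with $x=x_t$ and once with $x=0$:

$$\Phi(x_{t+1})\le\min\{\Phi(x_t),\langle\hat w_t,x_t\rangle\}+\langle\hat w_t,J_tv_t\rangle+\frac2a|p|^2+|v_t|^2+|v_{t-1}|^2 .$$

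Inserting (13) gives

$$E_{t+1}\le\min\{\Phi(x_t),\langle\hat w_t,x_t\rangle\}+(\Lambda-2)|v_{t-1}|^2.\tag{14}$$

The first term in the minimum gives $E_{t+1}\le E_t-2|v_{t-1}|^2$. By (12) and induction, $e(\theta_t)\le E_t\le E_1<1/(32\chi^2)$ for all $t\ge1$. Thus the run stays in $\mathcal S$, and

$$\sum_{t\ge0}|v_t|^2\le E_1/2.\tag{15}$$

**Step 4: The misfit becomes small.** Summing (14) with the second term in the minimum gives, for every $k\ge1$,

$$\sum_{t=1}^k\Phi(x_t)\le E_1+\sum_{t=1}^k\langle\hat w_t,x_t\rangle.\tag{16}$$

Put $c_t=\langle w_t,x_t\rangle$. Convexity gives $\langle w_{t-1},x_t\rangle\ge c_{t-1}-8|v_{t-1}|^2$. Since $a\hat w_t=w_t-\beta w_{t-1}$,

$$\langle\hat w_t,x_t\rangle\le\frac{c_t-c_{t-1}+8|v_{t-1}|^2}{a}+c_{t-1}.\tag{17}$$

Convexity and $x(\zeta^*)=0$ also give

$$c_t\le-8v_t\cdot(\zeta_t-\zeta^*)=4R^2(P_t-P_{t+1})+4|v_t|^2.\tag{18}$$

We have $c_0=e_0\ge0$. Since $w_k\in W_\gamma$, we also have $c_k\le\Phi(x_k)+\chi^2a\gamma^2\le E_1+\chi^2a\gamma^2$. Sum (17), bound its last term by (18), and use (15) and (16):

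$$\sum_{t=1}^k\Phi(x_t)+4R^2P_k\le4R^2P_0+3E_1+\frac{5E_1}{a}+\chi^2\gamma^2 .$$

By (12) and $\gamma\le\lambda^9R$, the last three terms total at most

$$\frac{8E_1}a+\chi^2\gamma^2\le10^4\chi^6\lambda^{10}R^2+\chi^2\lambda^{18}R^2\le4\lambda^8R^2 .$$

Hence $P_k\le P_0+\lambda^8$ and $\sum_{t=1}^k\Phi(x_t)\le8R^2$.

Whenever $\operatorname{dev}(x_t)>\xi$, inequality (7) gives $\Phi(x_t)>\gamma\xi-\chi^2a\gamma^2=\gamma\xi/2$. So the stopping test can fail at most $16R^2/(\gamma\xi)$ times. ∎

### A.4 Proof of Theorem 1 and Corollary 1

**Lemma 5.** *Let $0<\alpha\le R$ and $0<\lambda\le(10\chi)^{-4}$. Start Stage$(\alpha,\lambda)$ with $e(\theta)\le\alpha^2$ and $|\theta-\theta^*|^2\le R^2/2$. It returns within $\lambda^{-19}R^2/(\alpha\min\{\rho,R\})$ steps, at a point $\theta'$ with*

$$e(\theta')\le\alpha^2/4,\qquad|\theta'-\theta^*|^2\le|\theta-\theta^*|^2+\lambda R^2 .$$

*Proof.* Since $\gamma\ge\lambda^9\min\{\rho,R\}$, a step bound of $\lambda^{-10}R^2/(\gamma\alpha)$ suffices.

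If $\alpha>\lambda^7\gamma$, the stage takes at most $9R^2/\alpha^2\le9\lambda^{-7}R^2/(\gamma\alpha)$ uniform steps, and the claims follow from (2). Assume from now on that $\alpha\le\lambda^7\gamma$.

**One round.** Suppose a round begins with $P\le1-7\lambda^8$ and $e\le(\chi\tau)^2$. By Lemma 4, Steer raises $P$ by at most $\lambda^8$. It ends at a pair $(u,b)$ with $\operatorname{dev}(F(u)-b)\le\xi$ and $e(u)<1/(32\chi^2)$.

As $P\le1$, we have $|u-\theta^*|\le R$ and $\|b-b^*\|\le B$. Thus $\operatorname{dev}(F(u)-F(\theta^*))\le\xi+B\le2B$. Lemma 1(b) gives $\sqrt{e(u)}\le8B=\tau/2$, so Lemma 3 applies.

Probe ends with $e\le(\chi\tau)^2$. By (9) it moves the model by at most $\lambda^9R/2$, which raises $P$ by at most $\lambda^8$. Its output has average zero and entries at most $\tau$ in absolute value. So (5) and Lemma 3 give

$$\langle y,b-b^*\rangle=\langle y,b-F(u)\rangle+\langle y,F(u)-F(\theta^*)\rangle\le-e(u)+2\tau\xi .$$

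The baseline update therefore changes $\|b-b^*\|^2$ by at most $-2(\xi/\tau)e(u)+5\xi^2$. In total, the round changes $P$ by at most

$$7\lambda^8-\frac{\lambda^6}{8}\cdot\frac{e(u)}{\alpha^2}.\tag{19}$$

**All rounds.** Consider all $2n\le130\lambda^{-6}$ rounds, ignoring the return test. Let $P^\circ=|\theta-\theta^*|^2/R^2\le1/2$ at the start of the stage. Initially $e\le\alpha^2\le(\chi\tau)^2$, and Lemma 1(c) gives $P\le P^\circ+9\chi^4\lambda^2\le P^\circ+\lambda/2$.

The increases in (19) total at most $910\lambda^2\le\lambda/2$. By induction, every round meets the hypotheses above, and $P\le P^\circ+\lambda$ after every routine. This proves the distance bound.

Call round $j$ *bad* if $e(u_j)>\alpha^2/8$. In a bad round, the subtracted term in (19) exceeds $\lambda^6/64\ge1/n$. Since $P\ge0$ and $P^\circ+\lambda\le1$, fewer than $n$ rounds are bad.

So some round $l\le n$ is not bad, and hence any point that passes the return test has $e\le\alpha^2/4$. Some round $j>n$ is also not bad, and that round passes the test. The stage therefore returns a point with $e\le\alpha^2/4$.

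Each round takes at most $2+16R^2/(\gamma\xi)+4\chi R/\xi\le17R^2/(\gamma\xi)$ steps. As $\xi=\lambda^3\alpha$, the total is at most $2210\lambda^{-9}R^2/(\gamma\alpha)\le\lambda^{-10}R^2/(\gamma\alpha)$. ∎

**Proof of Theorem 1.** Every operation of the algorithm uses only losses and treats the samples symmetrically, so it is a loss-based rule. Its weights lie in $W_\rho$ by (9).

If $\rho\sigma\le\sqrt\varepsilon$, the uniform steps reach error $\varepsilon$ by (2). Their number is at most $5LD^2/\varepsilon\le10\,\mathcal T(\varepsilon)$.

Otherwise pass to normalized units, which leaves $\mathcal T(\varepsilon)$ unchanged. Initially $e\le D^2$ and $|\theta_0-\theta^*|^2\le R^2/4$. Since $\sum_{j\ge0}2^{-j/20}<30$, the values of $\lambda$ over all stages sum to less than $1/4$. Lemma 5 therefore applies to every stage, and the last one ends with $e\le4^{-K}D^2\le\varepsilon$. Later uniform steps preserve this bound.

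Stage $k=K-1-j$ has $\alpha\ge2^j\sqrt\varepsilon$. So the total number of steps is at most

$$\sum_{j\ge0}\frac{(10\chi)^{76}\,2^{19j/20}\cdot4D^2}{2^j\sqrt\varepsilon\,\min\{\rho,2D\}}\le120(10\chi)^{76}\Big(\frac{D^2}{\rho\sqrt\varepsilon}+\frac D{2\sqrt\varepsilon}\Big)\le240(10\chi)^{76}\,\mathcal T(\varepsilon),$$

where the last inequality uses $\rho>\sqrt\varepsilon$. ∎

**Proof of Corollary 1.** For $j=0,\dots,k-1$, run Algorithm 1 from the current iterate with $D_j=2^{-j}D$ and $\varepsilon_j=\mu D_j^2/8$. By the growth condition, run $j$ ends within distance $D_j/2$ of $\theta^*$. It takes at most $C_\chi\sqrt{8\kappa}\,(1+\sqrt LD_j/(\rho\sigma))$ steps. Summing over $j$ gives the claim. ∎

### A.5 Lower Bounds

**Proof of Theorem 2(a).** Let $h=8\varepsilon/D^2\le L$. In one dimension, take the two losses $f_\pm(\theta)=\frac12(\sqrt h\,\theta\pm\sigma)^2$ and $\theta_0=D$. Then $\theta^*=0$, $e(\theta)=h\theta^2/2$, and $\operatorname{dev}(Jv)=\operatorname{sd}(Jv)=\sigma|v|_\theta$. Both assumptions hold.

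Let $s$ be the vector of signs of the samples. Then $|\langle w_t,s\rangle|\le\rho$ and

$$\theta_{t+1}=(1-\eta h)\theta_t-\eta\sigma\sqrt h\,\langle w_t,s\rangle.\tag{20}$$

By induction, $D-\theta_t\le t\eta(hD+\rho\sigma\sqrt h)$. Error at most $\varepsilon$ requires $\theta_T\le D/2$, so

$$T\ge\frac{D^2}{2\eta\,(8\varepsilon+\rho\sigma\sqrt{8\varepsilon})}\ge\frac{LD^2}{16(\varepsilon+\rho\sigma\sqrt\varepsilon)}.\qquad∎$$

**Proof of Theorem 2(b).** Let $d=\lfloor\frac13\sqrt{LD^2/\varepsilon}\rfloor\ge1$. Define $(G\theta)^{(j)}=\frac{\sqrt L}2(\theta^{(j)}-\theta^{(j-1)})$ for $j=1,\dots,d$, with $\theta^{(0)}=0$. Then $G^\top G\preceq LI$. Take $\theta_0=0$, $\theta^*=(D/\sqrt d)\mathbf 1$, and one sample for each $s\in\{\pm1\}^d$:

$$f_s(\theta)=\tfrac12|G(\theta-\theta^*)|^2+2\sigma\,s\cdot G\theta .$$

Here $|v|_\theta=|Gv|$ and $\operatorname{sd}(Jv)=2\sigma|Gv|$. By symmetry and Khintchine's inequality $\mathbb E|s\cdot x|\ge|x|/\sqrt3$, we have $\operatorname{dev}(Jv)\ge\sigma|Gv|$. Both assumptions hold.

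Suppose $\theta_0,\dots,\theta_t$ are supported on the first $t$ coordinates. Then the loss history of sample $s$, and hence its weight, depends only on its first $t+1$ signs. The vector

$$G(\theta_t-\theta^*)+2\sigma\,2^{-d}\sum_sw_{t,s}\,s$$

is therefore supported on the first $t+1$ coordinates. So is its image under $G^\top$, which is $\nabla f_{w_t}(\theta_t)$. By induction, $\theta_T^{(d)}=0$ for $T<d$.

For such $T$, the entries of $G(\theta_T-\theta^*)$ sum to $-\sqrt LD/(2\sqrt d)$. Cauchy–Schwarz gives $e(\theta_T)\ge LD^2/(8d^2)>\varepsilon$. Hence $T\ge d\ge\frac16\sqrt{LD^2/\varepsilon}$. ∎

**Proof of Theorem 2(c).** Use $f_\pm$ from part (a). Let $U=\max\{D,\sigma/\sqrt h\}$, and choose $H$ larger than both losses on $[-U,U]$. Take the $2k$ samples $f_\pm+jH$ for $j=1,\dots,k$. Both assumptions and (20) still hold, and $|\langle w_t,s\rangle|\le1$ keeps every iterate in $[-U,U]$.

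The two samples with the same $j$ are therefore always adjacent in the order of losses. This gives $|\langle w_t,s\rangle|\le V/(2k)$. Choose $k$ with $V\sigma/(2k)\le\sqrt\varepsilon$, and repeat the argument of part (a) with $V/(2k)$ in place of $\rho$. ∎

**Proof of Proposition 1.** Let $z=2\theta_0-\theta^*$ and $D_0=|\theta_0-\theta^*|$. By interpolation,

$$f_{w_t}(z)-f_{w_t}(\theta_{t+1})\le f_{w_t}(z)-f_{w_t}(\theta^*)\le2e(z).$$

So (2) gives $|\theta_T-z|^2\le D_0^2+4\eta Te(z)$. If $|\theta_T-\theta^*|\le D_0/2$, then $|\theta_T-z|\ge3D_0/2$. Hence $4\eta Te(z)\ge\frac54D_0^2$. ∎

### A.6 Logistic Regression

**Proof of Proposition 2.** The function $\ell(z)=\log(1+\exp(-z))$ satisfies $\ell''\le1/4$ and

$$1\ge|\ell'(z)|\ge\ell''(z)\ge\tfrac14\exp(-|z|).$$

Fix $\theta$ with $\|A(\theta-\theta^*)\|\le c$, so that $\|A\theta\|\le Q+1$. By Markov's inequality, at most $pM/2$ samples have $|a_i\cdot\theta|>(Q+1)\sqrt{2/p}$. So for any $v$, at least $pM/2$ samples have both $|a_i\cdot v|\ge p\|Av\|$ and $|\ell'|\ge\ell''\ge2c/p^3$. Writing $J=J(\theta)$, we obtain

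$$c\|Av\|^2\le|v|_\theta^2\le\tfrac14\|Av\|^2,\qquad\operatorname{avg}(|Jv|)\ge c\|Av\|,\qquad\operatorname{sd}(Jv)\le\|Av\|.$$

Since $\nabla f(\theta^*)=0$ and $\ell''\le1/4$, we also have $|\operatorname{avg}(Jv)|\le\frac c4\|Av\|$. Every vector satisfies $\operatorname{avg}(|x|)\le2\operatorname{dev}(x)+|\operatorname{avg}(x)|$. Therefore

$$\operatorname{dev}(Jv)\ge\tfrac{3c}8\|Av\|\ge\sigma|v|_\theta,\qquad\operatorname{sd}(Jv)\le c^{-1/2}|v|_\theta=\chi\sigma|v|_\theta .$$

Finally, the lower bound on the Hessian gives $e(\theta)\ge c^3/2$ when $\|A(\theta-\theta^*)\|=c$. By convexity the same holds when this norm exceeds $c$. Since $\sigma^2/\chi^2=c^5/16<c^3/2$, the estimates above cover every $\theta$ in Assumption 2. ∎
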